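\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[neverdecrease]{paralist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\ind}{ind}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\title{The Fiedler--Pt\'ak Theorem for Tilings by Complementary Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Foniok, Fukuda and Klaus carried the Fiedler--Pt\'ak characterization of
K-matrices over to oriented matroids. We replace its hypothesis, the
Z-property, by the much weaker requirement that some of the complementary
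cones tile the cone of feasible right-hand sides. Under this hypothesis,
all principal minors are nonnegative if and only if every irreducible
component has a nonzero nonnegative vector, and if and only if the tiling
uses every complementary basis. The theorem covers singular matrices,
vertical block matrices and nonrealizable oriented matroids. Its elementary
proof rests on a rigidity property: when such vectors exist, the only ways
to count solutions with a constant nonzero total are multiples of the
signed count.
\end{abstract}

\section{Introduction}

A real square matrix $M$ is a \emph{Z-matrix} if it has no positive entry
off the diagonal. It is a \emph{P-matrix} if its principal minors are
positive, and a \emph{P$_0$-matrix} if they are nonnegative. It is
\emph{semimonotone} if for every nonzero $x\ge0$ there is an index $i$ with
$x_i>0$ and $(Mx)_i\ge0$. For Z-matrices, a single vector can certify the
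signs of all principal minors.

\begin{thm}[Fiedler--Pt\'ak~\cite{FP62}]\label{thm:FP}
For a Z-matrix $M$, these statements are equivalent:
\begin{compactenum}[\rm(a)]
\item $Mx>0$ for some $x\ge0$;
\item $Mx>0$ for some $x>0$;
\item $M$ has a nonnegative inverse;
\item $M$ is a P-matrix.
\end{compactenum}
\end{thm}

Such matrices are called \emph{K-matrices}. Foniok, Fukuda and
Klaus~\cite[Theorem~5.4]{FFK} proved Theorem~\ref{thm:FP} for oriented
matroids, together with dual conditions (a*)--(d*). Their theorem is the one
we extend.

Our hypothesis comes from the \emph{linear complementarity problem (LCP)}
\[
y-Mx=q,\qquad x,y\ge0,\qquad x\T y=0.
\]
The columns of $[\,I\ \ {-M}\,]$ generate the \emph{feasible cone}. A
\emph{complementary basis} is a basis that contains, for each $i$, the $i$th
column of either $I$ or $-M$. The cone it generates consists of the vectors
$q$ for which it solves the LCP. A family of complementary bases
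\emph{tiles} the feasible cone if their cones cover it and have disjoint
interiors. The cones need not meet face to face, and nothing is required of
the bases outside the family. Every Z-matrix has such a family. For square
matrices, our main result gives the following.

\begin{thm}\label{thm:matrix}
Suppose that a family $\mathcal B$ of complementary bases tiles the feasible
cone of~$M$. Then these statements are equivalent:
\begin{compactenum}[\rm(i)]
\item for each irreducible diagonal block $M'$ of $M$ there is a nonzero
$x\ge0$ with $M'x\ge0$;
\item $M$ is semimonotone;
\item $M$ is a P$_0$-matrix;
\item $\mathcal B$ contains every complementary basis.
\end{compactenum}
Moreover, $Mx>0$ for some $x\ge0$ if and only if $M$ is a P$_0$-matrix and
the LCP with $q=0$ has only the zero solution.
\end{thm}

Two lines of earlier work are close to this. The first weakens the
Z-property. Pang~\cite{Pang} proved the equivalence of (a) and (d) for the
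hidden Z-matrices of Mangasarian~\cite{Man}. Mohan and Neogy~\cite{MN} did so
for the vertical block matrices of Cottle and Dantzig~\cite{CD}.
Klaus~\cite{Kla14} gave dual descriptions of these classes, and he defined
the hidden K-property for oriented matroids~\cite{Kla12}. Singular
Z-matrices were already treated in~\cite{FP62}. Jana, Dutta and
Das~\cite{JDD} showed that a hidden Z-matrix with $Mx\ge0$ for some $x>0$ is
a P$_0$-matrix.

The second line assumes that the family of \emph{all} complementary bases
tiles. It begins with the partition theorem of Samelson, Thrall and
Wesler~\cite{STW}, whose oriented matroid version is due to
Todd~\cite{Todd}. Stone conjectured that fully semimonotone Q$_0$-matrices
are P$_0$-matrices (see~\cite{CS,MP} and Section~\ref{sec:special}); for these
matrices the family of all complementary bases tiles. The conjecture was
recently proved by degree theory~\cite{Stone}. In Theorem~\ref{thm:matrix},
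by contrast, the fact that all bases take part is a conclusion.

The full result is Theorem~\ref{thm:main}. It holds for oriented matroids,
realizable or not, and it allows vertical blocks and fractional tilings.
From it we derive the theorem of Foniok, Fukuda and Klaus, its analogues for
singular and hidden Z-matroids, and an extension of the theorem
of~\cite{Stone} to block matrices and oriented matroids.

The main step is Theorem~\ref{thm:rigid}, which applies to weights in any
field. We take an alternating sum over lexicographic right-hand sides,
chosen so that only two complementary bases contribute. The feasible cone
contributes nothing if it contains a line, and so the weight of one of the
two bases determines that of the other.

\section{Oriented matroids}

\subsection{Definitions and basic properties}

We use the notation of~\cite{FFK} for sign vectors, and ``matroid'' always
means oriented matroid. For a basis $B$ and elements $e\notin B$ and
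$b\in B$, the fundamental circuit $C(B,e)$ is positive at $e$, and the
fundamental cocircuit $D(B,b)$ is positive at $b$. The following facts can
be found in~\cite{OM}.

\begin{compactenum}[(F1)]
\item Vectors are closed under negation and composition. If $X,Y$ are
vectors with $X_e=-Y_e\ne0$, then \emph{elimination at $e$} gives a vector
that is zero at $e$ and agrees with $X\circ Y$ wherever $X$ and $Y$ do not
have opposite nonzero signs. Every vector is a conformal composition of
circuits. The same holds for covectors and cocircuits.
\item Vectors are orthogonal to covectors. In particular,
$D(B,b)_e=-C(B,e)_b$.
\item Each element lies in the support of a nonnegative circuit or of a
nonnegative cocircuit, but not both.
\item Replacing $b$ by $e$ in an ordered basis $B$ multiplies the chirotope
by $D(B,b)_e$. On unions of a basis of $\M|F$ and a basis of $\M/F$, the
chirotope of $\M$ is, up to a global sign, the product of the chirotopes of
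these minors.
\item Matroids of corank two are realizable.
\end{compactenum}

\subsection{Points}

Let $\M$ be a matroid of rank $m$ on $E$. A \emph{point} of $\M$ is an
extension of the same rank by an element $p$ that lies in no hyperplane
spanned by elements of $E$. Every cocircuit $D$ of $\M$ then extends to a
cocircuit with a nonzero entry $p(D)$ at $p$. For a basis $B$ of $\M$ and
$b\in B$ we have $C(B,p)_b=-p(D(B,b))$.

The basis $B$ \emph{covers} $p$ if $p(D(B,b))=+$ for all $b\in B$, that is,
if $C(B,p)$ is negative on $B$. The point $p$ is \emph{feasible} if $p(D)=+$
for all cocircuits $D\ge0$. By orthogonality,
\begin{equation}\label{eq:cover}
\text{if $B$ covers $p$ and $D$ is a cocircuit with $D_B\ge0$, then $p(D)=+$.}
\end{equation}
Thus a point covered by some basis is feasible.

Let $(b_1,\dots,b_m)$ be an ordered basis and $\sigma\in\{+,-\}^m$. The
\emph{lead} of a nonzero covector $Y$ is the least $k$ with $Y_{b_k}\ne0$.
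Put $p(Y)=\sigma_kY_{b_k}$ for this $k$. On cocircuits this rule defines a
point, namely a lexicographic extension in the sense of Las
Vergnas~\cite[Section~7.2]{OM}. We call it a \emph{test point}. If $\M$ is
realized by vectors $v_e$, then $p$ is realized by
$\sum_k\sigma_k\varepsilon^kv_{b_k}$ for small $\varepsilon>0$. In rank zero,
the empty basis covers the empty test point.

We write $p_B$ for a test point on $B$, in any order, with all signs
positive. It is covered by $B$. By conformal decomposition, a feasible test
point has $p(Y)=+$ for all nonzero covectors $Y\ge0$. Every cocircuit $D$
has $p(D)=-$ for some test point $p$, so by (F3)
\begin{equation}\label{eq:allfeas}
\text{all test points are feasible}\iff\text{$\M$ has a vector $X>0$.}
\end{equation}

\begin{lem}\label{lem:concat}
Let $F\subseteq E$, let $p_1$ and $p_2$ be test points of $\M|F$ and $\M/F$,
and let $p=p_1p_2$ be the test point of $\M$ obtained by concatenating their
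bases and signs. If $B_1$ and $B_2$ are bases of these minors, then
$B_1\cup B_2$ covers $p$ if and only if $B_1$ covers $p_1$ and $B_2$ covers
$p_2$. If $p_1$ and $p_2$ are feasible, then so is $p$.
\end{lem}

\begin{proof}
Let $D$ be a cocircuit of $\M$. If $D_F\ne0$, then $p(D)=p_1(D_F)$.
Otherwise $D_{E\setminus F}$ is a covector of $\M/F$ and
$p(D)=p_2(D_{E\setminus F})$. This proves the last assertion. For $b\in B_1$,
the cocircuit $D(B_1\cup B_2,b)$ restricts to $D(B_1,b)$ on $F$. For
$b\in B_2$, it vanishes on $F$ and restricts to $D(B_2,b)$. This proves the
first.
\end{proof}

The next lemma is the ratio test of the simplex method.

\begin{lem}\label{lem:two}
Let $p$ be a point, and let $A\subseteq E$ be a set of size $m+1$ that
contains no nonnegative circuit. Then the number of bases in $A$ that cover
$p$ is zero or two.
\end{lem}

\begin{proof}
We may assume that $A$ has rank $m$. By (F5), the restriction to
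$A\cup\{p\}$ is realized by vectors $v_e$. The solutions $x\in\R^A$ of
$\sum_e x_ev_e=v_p$ form a line whose direction has entries of both signs.
So the nonnegative solutions, if there are any, form a bounded segment. As
$p$ lies in no hyperplane, the support of every solution has rank $m$; in
particular, a solution has at most one zero entry. Hence the segment has two
distinct ends, and these are its only points with a zero entry. Their
supports are the bases that cover $p$.
\end{proof}

We also use the nondegenerate case of the duality theorem of oriented matroid
programming (\cite{Bland}, \cite[Section~10.1]{OM}). In the form below it is
part of the bijection theorem of~\cite{BSY}.

\begin{thm}\label{thm:LP}
Let $p$ be a feasible test point of $\M$ and $f$ a feasible point of $\M^*$.
Then there is exactly one basis $B$ of $\M$ such that $B$ covers $p$ and
$E\setminus B$ covers $f$.
\end{thm}

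\subsection{Complementarity in oriented matroids}

From now on $E$ is partitioned into \emph{classes} $E_1,\dots,E_n$. Each
class $E_i$ consists of a nonempty set $S_i$ and one more element $t_i$. We
put $S=\bigcup_iS_i$ and $T=\{t_1,\dots,t_n\}$, and we assume that $S$ is a
basis of $\M$. The setting of~\cite{FFK} is the \emph{square} case, in which
$|S_i|=1$ for all~$i$.

A set is \emph{complementary} if it contains no whole class, and a sign
vector is complementary if its support is. A complementary basis $B$ omits
exactly one element $e_i$ of each class $E_i$. When $B$ is understood, we
write $\bar a=e_i$ for $a\in B\cap E_i$. The \emph{index} of $B$ is
\[
\ind B=\chi^*(e_1,\dots,e_n)\,\chi^*(t_1,\dots,t_n)\in\{+1,-1\},
\]
where $\chi^*$ is a chirotope of $\M^*$.

A \emph{vertical block matrix} $M\in\R^{m\times n}$ has its rows divided into
groups $S_1,\dots,S_n$. Its matroid is that of $[\,I\ \ {-M}\,]$, whose
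vectors are the sign vectors of the pairs $(Mx,x)$. A \emph{representative}
of $M$ is a square matrix whose $i$th row is taken from $S_i$. The dual
matroid is realized by the rows of $M$ and of $I_n$. So the indices are the
signs of the nonzero principal minors of the representatives.

For a complementary basis $B$, let $G_B$ be the digraph on $B$ with an arc
$a\to b$ whenever
\[
\tau(a,b):=-C(B,\bar a)_b=D(B,b)_{\bar a}
\]
is nonzero. Loops are allowed and count as cycles. A directed cycle $\gamma$
is \emph{induced} if there are no other arcs among its vertices. Vertices in
the same class have the same out-neighbours, so an induced cycle meets each
class at most once. We identify $\gamma$ with its vertex set, let
$\tau(\gamma)$ be the product of the signs of its arcs, and put
$B^\gamma=(B\setminus\gamma)\cup\{\bar a:a\in\gamma\}$.

\begin{lem}\label{lem:cycle}
Let $B$ be a complementary basis.
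\begin{compactenum}[\rm(i)]
\item If $\gamma$ is an induced cycle of $G_B$, then $B^\gamma$ is a
complementary basis and $\ind B^\gamma=-\tau(\gamma)\ind B$.
\item If $B'\ne B$ is a complementary basis, then $B\setminus B'$ contains an
induced cycle of $G_B$. Consequently $B'$ can be reached from $B$ by a
sequence of the exchanges in~{\rm(i)}.
\end{compactenum}
\end{lem}

\begin{proof}
(i) Let $\pi(a)$ be the successor of $a$ on $\gamma$. In the ordered basis
$(e_1,\dots,e_n)$ of $\M^*$, replace $\bar a$ by $\pi(a)$ for one
$a\in\gamma$ after another. Since $\gamma$ is induced, the cocircuit
$C(B,\bar a)$ of $\M^*$ vanishes on all the other elements present when
$\bar a$ is replaced. By (F4), this step multiplies $\chi^*$ by
$-\tau(a,\pi(a))$. Finally, a cyclic shift of sign $(-1)^{|\gamma|-1}$ puts
the elements in the order of their classes.

(ii) If $a\in B\setminus B'$, then $\bar a\in B'$. The circuit $C(B,\bar a)$
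is not contained in $B'$, so $a$ has an out-neighbour in $B\setminus B'$.
Thus this set contains a cycle, and a shortest such cycle $\gamma$ is
induced. Moreover $|B^\gamma\setminus B'|<|B\setminus B'|$.
\end{proof}

For a nonempty $J\subseteq[n]$ put $E_J=\bigcup_{i\in J}E_i$. Let $\M[J]$ be
the minor on $E_J$ obtained by deleting $t_j$ and contracting $S_j$ for all
$j\notin J$; it corresponds to a principal submatrix. Let $\Gamma$ be the
digraph on $[n]$ with an arc $i\to j$ whenever the support of $C(S,t_i)$
meets $S_j$. The digraph of $\M[J]$ is the subgraph of $\Gamma$ induced by
$J$. We call $\M$ \emph{irreducible} if $\Gamma$ is strongly connected. The
\emph{components} of $\M$ are the irreducible matroids $\M[J]$, where $J$
runs over the strong components of~$\Gamma$.

Call $J$ \emph{closed} if no arc of $\Gamma$ leaves it. For any complementary
basis $B$, the set $B\cap E_J$ is independent of size $|E_J|-|J|$. So $E_J$
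has this rank exactly when it contains the supports of all $C(B,e)$ with
$e\in E_J\setminus B$. Hence closedness can be tested with any complementary
basis in place of $S$. We number the components $\M_1,\dots,\M_r$ so that,
for each $j$, the index sets of the first $j$ of them have a closed union.

\begin{lem}\label{lem:product}
The complementary bases of $\M$ are the unions $B=B_1\cup\dots\cup B_r$ of
complementary bases of the components, and $\ind B=\prod_j\ind B_j$. If $p_j$
is a test point of $\M_j$ for each $j$, then $p=p_1\cdots p_r$ is a test
point of $\M$. It is covered by $B$ if and only if each $B_j$ covers $p_j$,
and it is feasible if each $p_j$ is feasible.
\end{lem}

\begin{proof}
Let $r>1$ and $\M_1=\M[J]$. As $J$ is closed, $B\cap E_J$ spans $E_J$ for
every complementary basis $B$. Taking $B=S$ shows that $\M_1=\M|E_J$ and
$\M[[n]\setminus J]=\M/E_J$. The complementary bases of $\M$ are therefore
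the unions of complementary bases of these two minors. Now apply (F4) to
$\M^*$, apply Lemma~\ref{lem:concat}, and use induction on $r$.
\end{proof}

\section{P$_0$-matroids}

This section develops matroid versions of facts known for
matrices; see \cite{FP66,CPS}, and \cite{SG} for block matrices. A sign
vector is \emph{mixed} on a class if it takes both signs there.

\begin{defn}
The matroid $\M$ is a \emph{P$_0$-matroid} if all its complementary bases
have index $+1$. It is a \emph{P-matroid} if each nonzero vector is strictly
positive or strictly negative on some class.

An \emph{obstruction} at a complementary basis $B$ is a nonzero vector $X$
such that, for each $e\notin B$, either $X_e=0$, or $X_e=+$ and $X$ is mixed
on the class of $e$. The matroid is \emph{semimonotone} if it has no
obstruction at $S$, and \emph{fully semimonotone} if it has none at any
complementary basis.
\end{defn}

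In the square case, this definition of a P-matroid is Todd's~\cite{Todd}. The
next lemma goes back to Cottle and Stone~\cite{CS} for matrices, and the one
after it is a parity argument of the kind used by Murty~\cite{Murty}.

\begin{lem}\label{lem:double}
If two distinct complementary bases $B$ and $B'$ cover the same point $p$,
then there is an obstruction at $B$.
\end{lem}

\begin{proof}
Eliminate $C(B,p)$ and $-C(B',p)$ at $p$. The result is a vector of $\M$ that
is positive on $B'\setminus B$, negative on $B\setminus B'$, and zero outside
$B\cup B'$. Every class that meets $B'\setminus B$ also meets
$B\setminus B'$.
\end{proof}

\begin{lem}\label{lem:parity}~
\begin{compactenum}[\rm(i)]
\item If $\M$ has no nonzero vector $X\ge0$, then every point is covered by
an even number of complementary bases.
\item If $\M$ is semimonotone, then every $\M[J]$ has a nonzero vector
$X\ge0$.
\end{compactenum}
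\end{lem}

\begin{proof}
(i) Count the pairs $(A,B)$, where $A$ contains $E_1$ and omits exactly one
element of every other class, and $B\subset A$ is a basis covering the given
point. Their number is even by Lemma~\ref{lem:two}. A complementary basis
covering the point occurs in exactly one pair. Any other basis that occurs
omits two elements of one class, and it occurs in exactly two pairs.

(ii) Suppose that $\M[J]$ has no such vector, and put $S'=S\cap E_J$. By (i),
the test point $p_{S'}$ is covered by a second complementary basis of
$\M[J]$. Lemma~\ref{lem:double} gives an obstruction at $S'$. It is the
restriction of a vector of $\M$ that vanishes at $t_j$ for all $j\notin J$,
and this vector is an obstruction at $S$.
\end{proof}

The following proof adapts the fact that a minimal matrix that is not
semimonotone has a nonpositive inverse~\cite{TW}. Its elimination step is
modelled on the proof of (b)$\implies$(c) in~\cite{FFK}.

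\begin{lem}\label{lem:P0semi}
Every P$_0$-matroid is fully semimonotone.
\end{lem}

\begin{proof}
Suppose that there is an obstruction $X$ at $B$. Put $N=E\setminus B$ and
choose $X$ so that $U=X^+\cap N$ is minimal. This set is nonempty because $B$
is independent. For each $e\in U$ choose $e'$ in its class with $X_{e'}=-$,
and let $U'$ be the set of these elements. We claim that for every
vector~$W$,
\begin{equation}\label{eq:inverse}
W_{N\setminus U}=0\ \text{ and }\ W_{U'}\le0\quad\implies\quad W_U\ge0.
\end{equation}
If $W$ violates this, then $W\circ X$ belongs to the set of vectors $Z$ such
that $Z_{N\setminus U}=0$, $Z_{U'}<0$, and $Z_U$ is not strictly positive.
Take $Z$ in this set with the fewest negative entries in $U$. It has none,
since eliminating $Z$ and $X$ at such an entry would give a member with
fewer. So $Z$ is an obstruction that contradicts the minimality of $U$.

Let $B'=(B\setminus U')\cup U$. If a vector $W$ is supported in $B'$, then
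\eqref{eq:inverse} applies to $W$ and $-W$. So $W$ is supported in $B$ and
is zero. Hence $B'$ is a complementary basis. Applying \eqref{eq:inverse} to
$-C(B',e')$ for $e\in U$ shows that all arcs of $G_{B'}$ within
$U=B'\setminus B$ are positive. By Lemma~\ref{lem:cycle}, $U$ contains an
induced cycle, and the exchange along it reverses the index. Thus $\M$ is
not a P$_0$-matroid.
\end{proof}

\begin{prop}\label{prop:P0}
These statements are equivalent:
\begin{compactenum}[\rm(i)]
\item $\M$ is a P$_0$-matroid;
\item for every complementary basis $B$ and every nonzero vector $X$, there
is an $e\notin B$ such that $X_e\ne0$ and $X$ is not mixed on the class
of~$e$;
\item no nonzero vector is zero or mixed on each class;
\item no nonzero covector is constant on each class.
\end{compactenum}
\end{prop}

\begin{proof}
Reorienting a whole class changes no index. A vector violating (ii) becomes
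an obstruction after reorienting suitable classes. So (i) implies (ii) by
Lemma~\ref{lem:P0semi}, and clearly (ii) implies (iii).

Let $Y$ violate (iv). Reorient classes so that $Y\ge0$, and let $E_J$ be its
support. Then $\M[J]$ has a strictly positive covector, and hence no nonzero
vector $X\ge0$. By Lemmas \ref{lem:parity}(ii) and~\ref{lem:P0semi}, (i)
fails.

Now suppose that (i) fails; we show that (iii) and (iv) fail. By
Lemma~\ref{lem:cycle}, some $G_B$ has an induced cycle $\gamma$ with
$\tau(\gamma)=+$. So there are signs $\eta_a$ for $a\in\gamma$ with
$\eta_b=\tau(a,b)\eta_a$ on every arc $a\to b$ of $\gamma$.

Let $X$ be a composition of the circuits $\eta_aC(B,\bar a)$, $a\in\gamma$.
Since $\gamma$ is induced, $X_{\bar a}=\eta_a=-X_a$ for $a\in\gamma$. Thus on
each class $X$ is mixed or vanishes at the nonbasic element. If $X$ is
nonzero but not mixed on a class with nonbasic element $e$, replace $X$ by
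$X\circ(\pm C(B,e))$, with the sign chosen to make that class mixed. No other
nonbasic entry changes. Repeating this gives a vector that violates (iii).

Let $Y$ be a composition of the cocircuits $\eta_aD(B,a)$, $a\in\gamma$. Then
$Y_a=\eta_a=Y_{\bar a}$ for $a\in\gamma$, and so $Y_b\in\{0,Y_{\bar b}\}$ for
all $b\in B$. As long as some $b\in B$ has $Y_b=0\ne Y_{\bar b}$, replace $Y$
by $Y\circ(Y_{\bar b}D(B,b))$. This preserves the property and enlarges the
support. The final covector violates (iv).
\end{proof}

\section{Tiled matroids}

Let $w$ be a function on the complementary bases with values in a field. For
a point $p$, put
\[
\nu_w(p)=\sum_{B\text{ covers }p}w(B),
\]
where the sum runs over complementary bases. This is a weighted count of the
solutions of the complementarity problem with right-hand side $p$.

\begin{defn}
A \emph{tiling} of $\M$ is a real function $w\ge0$ on the complementary bases
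such that $\nu_w(p)=1$ for every feasible test point $p$. A matroid that has
a tiling is \emph{tiled}.
\end{defn}

If a family of complementary bases tiles the feasible cone of a matrix, then
its indicator function is a tiling of the matroid. Indeed, a feasible test
point is realized by a vector of the feasible cone that lies on the boundary
of none of the cones.

We now show that the hypothesis of~\cite{FFK} implies ours. The second
definition below is modelled on the dual description of hidden Z-matrices
in~\cite[Theorem~3.12]{Kla14}.

\begin{defn}
The matroid $\M$ is a \emph{Z-matroid} if $C(S,t_i)^+\subseteq E_i$ for all
$i$. It is a \emph{hidden Z-matroid} if $\M^*$ has a feasible point $f$,
called a \emph{witness}, such that for each $i$ some circuit $C$ of $\M$ has
$C^+\subseteq E_i$ and $f(C)=+$.
\end{defn}

The Z-matroids of~\cite{FFK} satisfy the first definition by
\cite[Lemma~4.4]{FFK}. Every Z-matroid is a hidden Z-matroid: the test point
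$p_T$ of $\M^*$ is a witness, whatever the order of~$T$.

A vertical block matrix $M$ is a \emph{hidden Z-matrix} if $MU=V$ and
$U\T u+V\T v>0$, where $u,v\ge0$ and where $U$ and all representatives of $V$
are Z-matrices. Its matroid is a hidden Z-matroid. To see this, perturb $u$
and $v$ slightly so that they are positive and generic, and let $f$ record
the sign of the cost $v\T Mx+u\T x$ on circuits. The $i$th columns of $V$ and
$U$ form a pair $(Mx,x)$ of positive cost whose positive entries lie in
$E_i$. Some circuit in its conformal decomposition has positive cost too.

\begin{prop}\label{prop:Z}
Let $\M$ be a hidden Z-matroid with witness $f$. Every basis of $\M$ whose
complement covers $f$ is complementary, and the indicator function of these
bases is a tiling.
\end{prop}

\begin{proof}
Let $N=E\setminus B$ cover $f$, and let $C$ be a circuit with
$C^+\subseteq E_i$ and $f(C)=+$. If $N$ missed $E_i$, then $(-C)_N\ge0$, and
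\eqref{eq:cover} in $\M^*$ would give $f(-C)=+$. So $N$ meets every class.
The second assertion is now Theorem~\ref{thm:LP}.
\end{proof}

\section{Tiled P$_0$-matroids}

Fix an ordered basis $B=(b_1,\dots,b_m)$, and let $p_\sigma$ be the test
point on it with signs $\sigma$. For a function $\varphi$ on test points, put
\[
\Delta\varphi=\sum_{\sigma\in\{+,-\}^m}\sigma_1\cdots\sigma_m\,
\varphi(p_\sigma).
\]
This sum plays the part of an iterated residue. Part (i) of the next lemma
is a counterpart of the result of Eur and Lam that the canonical form of a
loopless matroid with a nonnegative circuit vanishes~\cite[Lemma~2.5]{EL}.

Each element $e$ that is not a loop gets a \emph{level} $\ell(e)$ and a sign
$\theta(e)$. For $e=b_k$ these are $k$ and $+$. For $e\notin B$, the level is
the largest $k$ with $C(B,e)_{b_k}\ne0$, and $\theta(e)=-C(B,e)_{b_k}$. By
orthogonality, a covector $Y$ with lead $k$ satisfies
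\begin{equation}\label{eq:level}
Y_e=\theta(e)Y_{b_k}\ne0\qquad\text{whenever }\ell(e)=k.
\end{equation}

\begin{lem}\label{lem:delta}~
\begin{compactenum}[\rm(i)]
\item Let $\varphi$ be the indicator function of the feasible test points. If
some vector $X\ge0$ is positive at an element $e$ that is not a loop, then
$\Delta\varphi=0$.
\item Let $\varphi_A$ be the indicator function of the test points covered by
a basis $A$. Then $\Delta\varphi_A=\prod_{e\in A}\theta(e)$ if the elements
of $A$ have distinct levels, and $\Delta\varphi_A=0$ otherwise.
\end{compactenum}
\end{lem}

\begin{proof}
The value $p_\sigma(D)$ depends only on $\sigma_k$, where $k$ is the lead of
$D$. Also, $\Delta$ annihilates every function that is independent of one of
the signs $\sigma_k$.

(i) Every nonnegative cocircuit vanishes at $e$. By \eqref{eq:level}, none
has lead $\ell(e)$. So $\varphi(p_\sigma)$ is independent of
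$\sigma_{\ell(e)}$.

(ii) A fundamental cocircuit of $A$ is nonzero on just one element of $A$. If
two elements of $A$ have level $k$, then by \eqref{eq:level} no such
cocircuit has lead $k$, and $\Delta\varphi_A=0$. Otherwise
$A=\{a_1,\dots,a_m\}$ with $\ell(a_k)=k$. By \eqref{eq:level}, $D(A,a_k)$
must have lead $k$, and its entry at $b_k$ is $\theta(a_k)$. Hence $A$ covers
$p_\sigma$ exactly when $\sigma_k=\theta(a_k)$ for all $k$.
\end{proof}

\begin{lem}\label{lem:irred}
Let $\M$ be irreducible and have a nonzero vector $X\ge0$. Let $w$ take
values in a field. If $\nu_w$ is constant on the feasible test points, then
$w$ is a scalar multiple of $\ind$.
\end{lem}

\begin{proof}
If $\M$ has a loop, then it is some $t_i$, and $\{i\}$ is closed. In that
case $n=1$, the only basis is $S$, and there is nothing to prove. Assume that
$\M$ has no loop. By Lemma~\ref{lem:cycle}, it suffices to prove
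\begin{equation}\label{eq:twoterm}
w(B)+\tau(\gamma)\,w(B^\gamma)=0
\end{equation}
for every complementary basis $B$ and every induced cycle $\gamma$ of $G_B$.

Every vertex $a$ of $G_B$ has a directed path to $\gamma$. Indeed, the
classes of the vertices reachable from $a$, including $a$ itself, form a
closed set. By irreducibility these are all the classes. So $a$ reaches a
vertex in the same class as a vertex of $\gamma$, and that vertex has an
out-neighbour on $\gamma$.

Order $B$ by nonincreasing distance to $\gamma$, so that $\gamma$ comes last.
For $a\in B$ let $\pi(a)$ be the last out-neighbour of $a$. If
$a\notin\gamma$, then $\pi(a)$ is closer to $\gamma$ than $a$ is. If
$a\in\gamma$, then $\pi(a)$ is its successor on $\gamma$, because $\gamma$ is
induced. Thus $\gamma$ is the only cycle of the map $\pi$. By definition,
\[
\ell(\bar a)=\ell(\pi(a))\quad\text{and}\quad\theta(\bar a)=\tau(a,\pi(a)).
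\]

Any complementary basis $A$ has the form
$(B\setminus U)\cup\{\bar a:a\in U\}$, where $U=B\setminus A$. Its elements
have distinct levels if and only if $\pi$ permutes $U$, that is, if and only
if $U=\emptyset$ or $U=\gamma$. By Lemma~\ref{lem:delta}(ii), $\Delta\nu_w$
is therefore the left-hand side of \eqref{eq:twoterm}. On the other hand,
$\nu_w$ is constant on feasible test points and zero on the others. So
$\Delta\nu_w=0$ by Lemma~\ref{lem:delta}(i).
\end{proof}

\begin{thm}\label{thm:rigid}
Let $w$ take values in a field, and suppose that $\nu_w(p)=1$ for all
feasible test points $p$.
\begin{compactenum}[\rm(i)]
\item If $\M$ has a vector $X\ge0$ with $X_T>0$, then every component has a
nonzero nonnegative vector.
\item If every component has a nonzero nonnegative vector, then
$w=\lambda\ind$ for some $\lambda\ne0$.
\end{compactenum}
\end{thm}

\begin{proof}
(i) Suppose that $\M_j$ has no such vector, and let $t\in T$ be one of its
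elements. By (F3), $\M_j$ has a cocircuit $D\ge0$ with $D_t=+$. Choose test
points $p_1,\dots,p_r$ of the components so that $p_j$ begins with $t$, the
sign at $t$ is negative, and all other signs are positive. Then $p_j(D)=-$,
so no basis covers $p_j$. By Lemma~\ref{lem:product}, $\nu_w(p)=0$ for
$p=p_1\cdots p_r$. But every nonnegative cocircuit of $\M$ is orthogonal to
$X$ and so vanishes at $t$. Hence $p$ is feasible, a contradiction.

(ii) Let $V_j$ be the space of functions on the complementary bases of
$\M_j$. Let $L_j$ be the linear map that sends $u\in V_j$ to the restriction
of $\nu_u$ to the nonempty set of feasible test points of $\M_j$. By
Lemma~\ref{lem:product}, we can regard $w$ as an element of
$V_1\otimes\dots\otimes V_r$, and
\[
(L_1\otimes\dots\otimes L_r)\,w=1\otimes\dots\otimes1 .
\]
Evaluating all factors but the $j$th at fixed feasible test points gives some
$w_j\in V_j$ with $L_jw_j=1$. By Lemma~\ref{lem:irred}, $w_j$ is a nonzero
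multiple of the index function of $\M_j$. By the same lemma, every element of
the kernel of $L_j$ is a multiple of $w_j$, and hence is zero. So the tensor
product of the maps $L_j$ is injective, and $w=w_1\otimes\dots\otimes w_r$.
The index is multiplicative, so the claim follows.
\end{proof}

We can now state and prove the main result.

\begin{thm}\label{thm:main}
Let $\M$ be a matroid with a tiling $w$.

\smallskip\noindent{\rm(I)} These statements are equivalent:
\begin{compactitem}
\item[\rm(a$_0$)] every component of $\M$ has a nonzero vector $X\ge0$;
\item[\rm(b$_0$)] $\M$ is semimonotone;
\item[\rm(c$_0$)] $\M$ is fully semimonotone;
\item[\rm(d$_0$)] no nonzero vector is zero or mixed on each class;
\item[\rm(d$_0^*$)] no nonzero covector is constant on each class;
\item[\rm(e$_0$)] $\M$ is a P$_0$-matroid;
\item[\rm(f$_0$)] $w(B)=1$ for every complementary basis $B$.
\end{compactitem}
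They hold whenever $\M$ has a vector $X\ge0$ with $X_T>0$.

\smallskip\noindent{\rm(II)} These statements are equivalent, and they imply
those in {\rm(I)}:
\begin{compactitem}
\item[\rm(a)] some vector $X$ has $X_T\ge0$ and $X_S>0$;
\item[\rm(b)] some vector $X$ has $X>0$;
\item[\rm(c$'$)] every test point is covered by exactly one complementary
basis;
\item[\rm(d$'$)] $\M$ is a P$_0$-matroid with no nonnegative complementary
circuit.
\end{compactitem}
\end{thm}

\begin{proof}
(I) Proposition~\ref{prop:P0} shows that (d$_0$), (d$_0^*$) and (e$_0$) are
equivalent. Lemmas \ref{lem:P0semi} and~\ref{lem:parity}(ii) give
(e$_0$)$\implies$(c$_0$)$\implies$(b$_0$)$\implies$(a$_0$).

\begin{description}
\item[\rm(a$_0$)$\implies$(e$_0$):]
By Theorem~\ref{thm:rigid}(ii), $w=\lambda\ind$ with $\lambda\ne0$. Since
$w\ge0$, all indices are equal to $\ind S=+1$.

\item[\rm(c$_0$)$\implies$(f$_0$):]
By Lemma~\ref{lem:double}, the feasible test point $p_B$ is covered by no
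complementary basis other than $B$. So $w(B)=\nu_w(p_B)=1$.

\item[\rm(f$_0$)$\implies$(a$_0$):]
Concatenate feasible test points $p_j$ of the components. The result is
feasible, so exactly one complementary basis covers it. By
Lemma~\ref{lem:product}, the same holds for each $p_j$. Now apply
Lemma~\ref{lem:parity}(i) to the components.
\end{description}
The last assertion of (I) is Theorem~\ref{thm:rigid}(i).

(II) Composing a vector as in (a) with all the circuits $C(S,t)$ gives (b),
and (b) trivially implies (a). If (b) holds, then so do the statements in
(I), and (f$_0$) together with \eqref{eq:allfeas} gives (c$'$). Conversely,
(c$'$) implies (b) by \eqref{eq:allfeas}. It remains to compare (b) with
(d$'$). For square matrices this step corresponds to a theorem of Aganagi\'c
and Cottle~\cite{AC}.

\begin{description}
\item[\rm(b)$\implies$(d$'$):]
We know that $\M$ is a P$_0$-matroid. Suppose that $C\ge0$ is a complementary
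circuit. Let $p$ be a test point on $S$ whose signs on $S_i$ are negative if
$C_{t_i}=+$ and positive otherwise. By (c$'$), a complementary basis $B$
covers $p$. Eliminate $C(B,p)$ and $-C(S,p)$ at $p$ to get a vector $W$ of
$\M$, and put $Z=C\circ W$.

If $C_{t_i}=+$, then $W$ is negative on $S_i$ and $C$ has a zero in $S_i$. So
$Z$ is mixed on $E_i$. If $C_{t_i}=0$ and $Z_{t_i}\ne0$, then $t_i\in B$ and
$Z_{t_i}=-$. The element $s$ of $S_i\setminus B$ has $W_s=+$, so again $Z$ is
mixed on $E_i$. Thus $Z$ violates Proposition~\ref{prop:P0}(ii) for the
basis~$S$.

\item[\rm(d$'$)$\implies$(b):]
Suppose that (b) fails. Then there is a cocircuit $D\ge0$; let $H$ be its
zero set. Choose a basis $A_0$ of $\M|H$ and an element $b\notin H$. Put
$p'=p_{A_0}$, and let $p^+$ and $p^-$ be the test points of $\M$ obtained by
appending $b$ with sign $+$ and $-$. Then $p^+$ is feasible and $p^-$ is not.

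We claim that a basis $B$ covers $p^+$ if and only if $B\cap H$ is a basis of
$\M|H$ that covers $p'$. The points $p^+$ and $p^-$ differ only on $\pm D$.
So if $B$ covers $p^+$, then $D$ is one of its fundamental cocircuits, and
$B\cap H$ is a basis of $\M|H$. The claim now follows from
Lemma~\ref{lem:concat}, since $D\ge0$ means that every basis of $\M/H$ covers
$p_{\{b\}}$.

Count the pairs $A\subset B$, where $A$ is a basis of $\M|H$ covering $p'$
and $B$ is a complementary set of size $m$. Each $A$ that occurs omits two
elements of one class and one element of every other class. It therefore
occurs twice, and the total is even. Each $B\subseteq H$ occurs an even
number of times, by (d$'$) and Lemma~\ref{lem:two} applied to $\M|H$. The
remaining pairs correspond to the complementary bases covering $p^+$. So the
number of these bases is even, which contradicts (f$_0$).\qedhere
\end{description}
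\end{proof}

Theorem~\ref{thm:matrix} is the case in which $\M$ is the matroid of a square
matrix and $w$ is the indicator function of~$\mathcal B$.

\section{Special classes}\label{sec:special}

For hidden Z-matroids, part (I) of Theorem~\ref{thm:main} is a singular
Fiedler--Pt\'ak theorem, and part (II) yields the nonsingular one.

\begin{cor}\label{cor:Z}
For a hidden Z-matroid, the statements {\rm(a$_0$)--(e$_0$)} are equivalent.
Each of {\rm(a)} and {\rm(b)} holds if and only if the matroid is a
P-matroid.
\end{cor}

\begin{proof}
Let $f$ be a witness. Theorem~\ref{thm:main} applies to the tiling of
Proposition~\ref{prop:Z}, and this gives the first assertion. A P-matroid
satisfies (d$_0$) and has no complementary circuit. So it satisfies (d$'$),
and hence (a) and (b).

Conversely, assume (b). Let $B$ be a complementary basis and $b\in B$. By
(f$_0$), the set $N=E\setminus B$ covers $f$. By (b), $\M^*$ has no
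nonnegative circuit. So Lemma~\ref{lem:two} gives a second basis of $\M^*$ in
$N\cup\{b\}$ that covers $f$. It meets every class by
Proposition~\ref{prop:Z}, so it omits $\bar b$. Therefore
$(B\setminus\{b\})\cup\{\bar b\}$ is a basis. Starting from $S$, we conclude
that every complementary set of size $m$ is a basis.

Given a nonzero vector $X$, choose a complementary basis that omits a zero of
$X$ in every class where $X$ has one. Proposition~\ref{prop:P0}(ii) then
provides a class on which $X$ has no zero and is not mixed.
\end{proof}

\begin{remark}
This recovers all of \cite[Theorem~5.4]{FFK}. Let $\M$ be a Z-matroid in the
sense of that paper. Corollary~\ref{cor:Z} gives the equivalence of its
conditions (a), (b) and (d). Its condition (c) says that $C_S\ge0$ implies
$C_T\ge0$ for every circuit $C$. Assume (a), fix $t\in T$, and take a witness
$f=p_T$ that begins with $t$. The set $T$ is a basis, so $S$ covers $f$ by
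(f$_0$). If $C_S\ge0$, then $f(C)=+$ by \eqref{eq:cover}, and so $C_t\ge0$.
Conversely, (c) forces $T$ to be a basis, and the composition of the circuits
$C(T,s)$ satisfies (a). The starred conditions are the unstarred ones for the
reflected dual, which is a Z-matroid by \cite[Proposition~4.3]{FFK}. Finally,
(d) and (d*) are equivalent for all matroids~\cite{Todd}.
\end{remark}

Call $\M$ a \emph{Q$_0$-matroid} if every feasible test point is covered by a
complementary basis. This holds for the matroid of a \emph{Q$_0$-matrix},
that is, of a matrix whose complementarity problem is solvable for every $q$
in the feasible cone.

\begin{cor}\label{cor:Q0}
For a Q$_0$-matroid $\M$, these statements are equivalent:
\begin{compactenum}[\rm(i)]
\item $\M$ is a P$_0$-matroid;
\item $\M$ is fully semimonotone;
\item $\M$ is semimonotone and tiled.
\end{compactenum}
\end{cor}

\begin{proof}
Lemma~\ref{lem:P0semi} shows that (i) implies (ii). Under (ii), the constant
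function $1$ is a tiling by Lemma~\ref{lem:double}. Theorem~\ref{thm:main}
shows that (iii) implies (i).
\end{proof}

For real square matrices, the equivalence of (i) and (ii) is the theorem
of~\cite{Stone}. The last corollary is a partition theorem in the spirit
of~\cite{STW}, for a family that is not assumed to be complete.

\begin{cor}
Let $\mathcal B$ be a family of complementary bases of a matroid $\M$.
\begin{compactenum}[\rm(i)]
\item If every test point is covered by exactly $k\ge1$ members of
$\mathcal B$, then $k=1$, the family contains all complementary bases, and
$\M$ satisfies {\rm(d$'$)}.
\item If every test point is covered by an odd number of members of
$\mathcal B$, then the family contains all complementary bases.
\end{compactenum}
\end{cor}

\begin{proof}
In both cases (b) holds by \eqref{eq:allfeas}. For (i), apply
Theorem~\ref{thm:main} with weight $1/k$ on $\mathcal B$ and weight $0$
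elsewhere. For (ii), apply Theorem~\ref{thm:rigid} to the indicator function
of $\mathcal B$ over the field with two elements.
\end{proof}

\section{Limits of the extension}

Matrices of order two show which parts of Theorem~\ref{thm:main} cannot be
relaxed or strengthened.

The matrices $\mat0110$ and $\mat1221$ satisfy (a) and have negative
determinant. For the first, the cones of the two complementary bases do not
overlap, but they leave gaps. For the second, the four cones cover the plane,
and $\nu_w=1$ holds for the signed weights $w=\ind$. So a tiling cannot be
replaced by a packing, by a covering, or by a signed tiling.

The Z-matrix $\mat000{-1}$ has $Mx\ge0$ for a nonzero $x\ge0$, but it is not
a P$_0$-matrix. Hence (a$_0$) must be required of every component.

The three complementary bases of $\mat1111$ tile the plane, although the
solutions they provide jump as $q$ crosses the ray through $(-1,-1)$. This
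matrix satisfies (a) and is singular. So for tiled matroids in general,
(d$'$) cannot be replaced by the P-property.

Finally, the feasible cone of $M=\mat12{-2}{-3}$ is tiled by the bases
$\{s_1,s_2\}$, $\{t_1,s_2\}$ and $\{t_1,t_2\}$, where $S_i=\{s_i\}$. The
first row of $M$ is positive, so $M$ satisfies condition (a*) of~\cite{FFK}.
Yet $M$ is not a P$_0$-matrix. Thus (a*) cannot be added to the list in (II).

\begin{thebibliography}{99}

\bibitem{AC} M.~Aganagi\'c and R.~W. Cottle.
A note on Q-matrices. \emph{Math. Programming} 16 (1979), 374--377.

\bibitem{BSY} S.~Backman, F.~Santos and C.~H. Yuen.
Topological bijections for oriented matroids.
\emph{S\'em. Lothar. Combin.} 82B (2019). Full version: arXiv:1904.03562.

\bibitem{OM} A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White and
G.~M. Ziegler. \emph{Oriented Matroids}. Second edition, Cambridge University
Press, 1999.

\bibitem{Bland} R.~G. Bland.
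A combinatorial abstraction of linear programming.
\emph{J. Combin. Theory Ser.~B} 23 (1977), 33--57.

\bibitem{CD} R.~W. Cottle and G.~B. Dantzig.
A generalization of the linear complementarity problem.
\emph{J. Combin. Theory} 8 (1970), 79--90.

\bibitem{CPS} R.~W. Cottle, J.-S. Pang and R.~E. Stone.
\emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{CS} R.~W. Cottle and R.~E. Stone.
On the uniqueness of solutions to linear complementarity problems.
\emph{Math. Programming} 27 (1983), 191--213.

\bibitem{EL} C.~Eur and T.~Lam.
Canonical forms of oriented matroids. arXiv:2502.20782.

\bibitem{FP62} M.~Fiedler and V.~Pt\'ak.
On matrices with non-positive off-diagonal elements and positive principal
minors. \emph{Czechoslovak Math. J.} 12 (1962), 382--400.

\bibitem{FP66} M.~Fiedler and V.~Pt\'ak.
Some generalizations of positive definiteness and monotonicity.
\emph{Numer. Math.} 9 (1966), 163--172.

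\bibitem{FFK} J.~Foniok, K.~Fukuda and L.~Klaus.
Combinatorial characterizations of K-matrices.
\emph{Linear Algebra Appl.} 434 (2011), 68--80. Numbering as in
arXiv:0911.2171.

\bibitem{JDD} R.~Jana, A.~Dutta and A.~K. Das.
More on hidden Z-matrices and linear complementarity problem.
arXiv:1807.04536.

\bibitem{Kla12} L.~Klaus.
\emph{A Fresh Look at the Complexity of Pivoting in Linear Complementarity}.
Doctoral thesis, ETH Zurich, 2012.

\bibitem{Kla14} L.~Klaus.
A strongly polynomial reduction for linear programs over grids.
arXiv:1405.1827.

\bibitem{Man} O.~L. Mangasarian.
Linear complementarity problems solvable by a single linear program.
\emph{Math. Programming} 10 (1976), 263--270.

\bibitem{MN} S.~R. Mohan and S.~K. Neogy.
Vertical block hidden Z-matrices and the generalized linear complementarity
problem. \emph{SIAM J. Matrix Anal. Appl.} 18 (1997), 181--190.

\bibitem{MP} G.~S.~R. Murthy and T.~Parthasarathy.
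Some properties of fully semimonotone Q$_0$-matrices.
\emph{SIAM J. Matrix Anal. Appl.} 16 (1995), 1268--1286.

\bibitem{Murty} K.~G. Murty.
On the number of solutions to the complementarity problem and spanning
properties of complementary cones. \emph{Linear Algebra Appl.} 5 (1972),
65--108.

\bibitem{Pang} J.-S. Pang.
Hidden Z-matrices with positive principal minors.
\emph{Linear Algebra Appl.} 23 (1979), 201--215.

\bibitem{STW} H.~Samelson, R.~M. Thrall and O.~Wesler.
A partition theorem for Euclidean $n$-space.
\emph{Proc. Amer. Math. Soc.} 9 (1958), 805--807.

\bibitem{SG} R.~Sznajder and M.~S. Gowda.
Generalizations of P$_0$- and P-properties; extended vertical and horizontal
linear complementarity problems. \emph{Linear Algebra Appl.} 223/224 (1995),
695--715.

\bibitem{Todd} M.~J. Todd.
Complementarity in oriented matroids.
\emph{SIAM J. Algebraic Discrete Methods} 5 (1984), 467--485.

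\bibitem{TW} M.~J. Tsatsomeros and M.~Wendler.
Semimonotone matrices. \emph{Linear Algebra Appl.} 578 (2019), 207--224.

\bibitem{Stone}
\emph{A proof of Stone's conjecture on fully semimonotone matrices}.
Preprint, arXiv:2612.48030.

\end{thebibliography}

\end{document}
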